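# Group Testing with Bounded Capacity and Expressiveness: Tight Bounds on Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klonowski, Kowalski and Pająk introduced a model of non-adaptive Group Testing in which the feedback to a query processes at most $\alpha$ hidden elements and returns $\beta$ bits. Queries containing more hidden elements are answered by an adversary. Their main theorem identifies at most $k$ out of $n$ elements with $O\big(\frac{k^2}{\alpha^2}\log n+\frac{k^2}{\alpha\beta}\log^2 n\big)$ queries when $\alpha>18\log k$. For all $\alpha,\beta$ and all $k\ge\log^2n$, we replace the second term by the counting bound $\frac k\beta\log\frac{2n}k$. We also sharpen the first term. Whenever $n/k$ and $k/\alpha$ are $n^{\Omega(1)}$, we show that the optimal query complexity, for every $\beta\ge1$, is
$$\Theta\Big(\min\Big\{\frac{k^2}{\alpha^2},\frac n\alpha\Big\}+\frac k\beta\log n\Big).$$
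In this range the optimum is attained by a polynomial-time randomized construction with polynomial-time decoding.

## 1 Introduction

In Group Testing, which goes back to Dorfman [4], a set $K$ of at most $k$ elements is hidden in a domain $N$ of size $n$. We fix a sequence of queries $Q\subseteq N$, receive some information about each intersection $Q\cap K$, and must recover $K$. Klonowski, Kowalski and Pająk [9] classify the function that supplies this information by two parameters.

- **Capacity** $\alpha$ is the largest intersection on which the feedback is reliable. On larger intersections an adversary chooses the input of the function, and the decoder is not told that this has happened.
- **Expressiveness** $\beta$ is the number of bits in one answer.

The main bound of [9] is, up to logarithms, the product of a congestion factor $k/\alpha$ and an information factor $(k/\beta)\log n$. The known lower bounds are polynomially smaller for most parameters. Is the product necessary? How many output bits are needed to make full use of a given capacity? Can a shortest sequence be decoded efficiently?

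We show that the costs of the two restrictions add: limited capacity costs about $(k/\alpha)^2$ queries, and limited expressiveness costs $(k/\beta)\log(n/k)$ queries.

**Document structure.** Section 2 gives the model and the results, and Section 3 discusses earlier work. Upper bounds are proved in Section 4 and the lower bound in Section 5. Section 6 explains why very large domains behave differently. Section 7 lists open directions.

## 2 Framework and our contribution

Throughout, $N=\{1,\dots,n\}$, $n\ge4$, $1\le\alpha\le k\le n$ and $\beta\ge1$. Logarithms are binary, and
$$d=k/\alpha,\qquad L=\log(2n/k).$$
The symbols $K,K_1,K_2$ denote subsets of $N$ of size at most $k$. A subscript $\varepsilon$ in asymptotic notation allows the constants to depend on $\varepsilon\in(0,1)$. We do not optimize constants.

**Definition 1 ([9]).** An *$(\alpha,\beta)$-feedback* is a function $F$ from subsets of $N$ of size at most $\alpha$ to $\{0,1\}^\beta$. The same function is used for all queries. If $|Q\cap K|\le\alpha$, the answer to $Q$ is $F(Q\cap K)$. Otherwise we call $Q$ *jammed*, and the answer is $F(X)$ for a set $X$ chosen by an adversary.

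- The *Malicious Adversary* may choose any $X$ of size at most $\alpha$.
- The *Honest Adversary* must choose $\alpha$ elements of $Q\cap K$.

A sequence of queries is a *solution* if no feedback vector can arise from two different sets $K$.

Two basic feedbacks are $\mathsf{Parity}(X)=|X|\bmod2$ and $\mathsf{Full}(X)=X$. Let $T=T(n,k,\alpha,\beta)$ be the minimum length of a solution under the Malicious Adversary, over all $(\alpha,\beta)$-feedbacks. Let $T_{\rm full}=T_{\rm full}(n,k,\alpha)$ be the minimum length for $\mathsf{Full}$.

A query *distinguishes* $K_1$ and $K_2$ if it is jammed for neither and $F(Q\cap K_1)\ne F(Q\cap K_2)$. The following criterion is proved in the appendix. It implies $T\ge T_{\rm full}$.

**Proposition 1.** A sequence is a solution under the Malicious Adversary if and only if every pair $K_1\neq K_2$ is distinguished by one of its queries.

### 2.1 Technical results

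**General feedback.** Our main result consists of three upper bounds with a common second term.

**Theorem 1.** For every capacity $\alpha\le k$ and every expressiveness $\beta\ge1$:

(a) $\displaystyle T=O\Big(\frac{k^2}{\alpha^2}\Big(\frac{\log n}{\log(2k/\alpha)}\Big)^2+\frac k\beta\log\frac{2n}k\Big)$.

(b) If $k\le n^{1-\varepsilon}$, then $\displaystyle T=O_\varepsilon\Big(\frac n\alpha+\frac k\beta\log\frac{2n}k\Big)$.

(c) If $k\ge\log^2n$ or $\beta=1$, then $\displaystyle T=O\Big(\frac{k^2}{\alpha^2}\log n+\frac k\beta\log\frac{2n}k\Big)$. In the remaining cases this holds with an additional term $O(\log n\,(\log\log n)^2)$.

For $\beta=1$, all three bounds are attained by $\mathsf{Parity}$.

Part (c) improves the $\beta$-dependent term of [9, Theorem 3] by a factor of order at least $(k/\alpha)\log n$, and it drops the assumption $\alpha>18\log k$. The proof first finds $K$ up to $O(d)$ errors and then corrects them. Only the correction is quadratic in $d$, and it needs one bit per query.

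**Lower bound.** The next theorem complements Theorem 1, even for the weaker adversary.

**Theorem 2.** Let $k\le n/2$. Under either adversary, every solution with an $(\alpha,\beta)$-feedback has length at least $\frac k\beta\log\frac nk$. If $\alpha<k$, then every solution with any feedback of capacity $\alpha$ has length
$$\Omega\Big(\min\Big\{\frac n\alpha,\ \frac{k^2}{\alpha^2}\cdot\frac{\log(n/\alpha)}{\log(2k/\alpha)}\Big\}\Big).$$

**Corollary 1.** Let $k\le n^{1-\varepsilon}$.

1. If $k/\alpha\ge n^\varepsilon$, then for every $\beta$,
$$T=\Theta_\varepsilon\Big(\min\Big\{\frac{k^2}{\alpha^2},\frac n\alpha\Big\}+\frac k\beta\log n\Big).$$
2. If $k\ge\log^2n$ and $\beta\le\alpha^2/k$, then $T=\Theta_\varepsilon(\frac k\beta\log n)$.

The same formulas hold under the Honest Adversary.

The upper bounds are Theorem 1(a,b) for item 1 and Theorem 1(c) for item 2. As examples, take $n=k^3$.

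- For $\alpha=k^{1/3}$ and $\beta=1$, the best bound in [9] is $O(k^{5/3}\log k)$, while $T=\Theta(k^{4/3})$. Here a parity bit is as good as full feedback, up to a constant.
- For $\alpha=k^{3/4}$ and $\beta=k^{1/2}$, the bound in [9] is $O(k^{3/4}\log^2k)$, while $T=\Theta(k^{1/2}\log k)$.

**Reduction to full feedback.** Outside the ranges of Corollary 1, our bounds can differ by an unbounded factor (see Section 7). We can still determine the dependence on $\beta$ once $\beta\ge\log^2n$.

**Theorem 3.** If $\alpha<k\le n^{1-\varepsilon}$ and $\beta\ge\log^2n$, then $T=\Theta_\varepsilon\big(T_{\rm full}+\frac k\beta\log n\big)$.

**Efficient construction and decoding.** For general $\beta$, both an efficient construction (even a randomized one) and efficient decoding are posed as open problems in [9]. We obtain both, with optimal length throughout item 1 of Corollary 1.

**Theorem 4.** Fix $\varepsilon$, and let $k\le n^{1-\varepsilon}$ and $k/\min\{\alpha,\beta\}\ge n^\varepsilon$. A randomized algorithm running in time polynomial in $n$ outputs an $(\alpha,\beta)$-feedback and a sequence of
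$$O_\varepsilon\Big(\min\Big\{d^2\Big(\frac{\log n}{\log 2d}\Big)^2,\ \frac n\alpha,\ d^2\log n\Big\}+\frac k\beta\log n\Big)$$
queries. The feedback is computable in polynomial time. With probability at least $1-1/n$ over the construction, a deterministic polynomial-time decoder recovers every $K$ against every strategy of the Malicious Adversary.

| Range | Upper bound in [9] | This paper |
|---|---|---|
| $\beta=1$ | $O(dk\log n)$ | $O((d^2+k)\log n)$ |
| any $\beta$ | $O(d^2\log n+\frac{dk}\beta\log^2n)$ | $O((d^2+\frac k\beta)\log n)$ |
| $d\ge n^\varepsilon$, any $\beta$ | $O(d^2\log n+\frac{dk}\beta\log^2n)$ | $\Theta_\varepsilon(\min\{d^2,\frac n\alpha\}+\frac k\beta\log n)$ |
| $\beta\le\alpha^2/k$ | $O(\frac{dk}\beta\log^2n)$ | $\Theta_\varepsilon(\frac k\beta\log n)$ |

*Table 1. Bounds for $\log^2n\le k\le n^{1-\varepsilon}$, with $d=k/\alpha$. The last three entries from [9] assume $\alpha>18\log k$.*

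## 3 Motivation, previous and related work

**Generalized feedback.** Besides the bounds in Table 1, the paper [9] proves $T_{\rm full}=O(\min\{n/\alpha,d^2\log n\})$ for $\alpha>18\log k$. It gives a lower bound $\Omega(d^2/\log k)$ for $n>k^2\log n/\log k$. We take two ideas from it: treating pairs of sets according to the size of their symmetric difference, and handling small differences by the bounded-contention codes of [1].

**Capped counting.** The closest other work is by Kowalski and Pająk [10], who use the feedback $\min\{|Q\cap K|,\alpha\}$. They give a deterministic polynomial-time construction and decoder with
$$O\big(\min\{d^2\log^3n,\ (n/\alpha)\operatorname{polylog}n\}+k\operatorname{polylog}n\big)$$
queries. They also prove a lower bound $\Omega(\min\{d^2,n/\alpha\})$ for every capped feedback.

Thus an additive bound was known, up to polylogarithmic factors, for one feedback of about $\log\alpha$ bits in which saturation is visible to the decoder. The plan of halving the unknown part and finishing with a Kautz–Singleton design or with small queries also appears there. Our bounds allow undetected jamming and cover every $\beta$, including those for which $T$ is polynomially smaller than $k$. In the ranges of Corollary 1 they lose no logarithms.

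**Superimposed codes and shared channels.** The case $\alpha=1$ is essentially the theory of cover-free families [5, 6, 8, 11]. Our lower bound combines Füredi's own-subset argument [6] with the double counting in [10]. Related selectors for channels that carry several messages at once are studied in [2, 3].

**Parity and coin weighing.** For $\alpha=k$, the counting bound is known to be attained with parity [1] and with exact counts [7]. Our voting step is the parallel decoder for expander codes of Sipser and Spielman [13], used for error reduction as in [14].

## 4 Upper bounds

### 4.1 Binary feedback

**Basic notation and tools.** Singleton queries with parity form a solution of length $n$, so we may assume that $n$ is larger than any fixed constant. Two elementary facts are proved in the appendix.

**Fact 1.** Suppose that each of $m$ events has probability at most $p$, conditioned on any outcome of the preceding ones. For real $r>0$, the probability that at least $r$ of them occur is at most $(emp/r)^r$.

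**Fact 2.** There are at most $2^{4kL}$ pairs $(K_1,K_2)$, and $kL\ge\log n$.

A *layout* of depth $w$ and width $q$ consists of maps $\pi_1,\dots,\pi_w:N\to\{1,\dots,q\}$. Its *buckets* are the $wq$ sets $\pi_j^{-1}(i)$, indexed by $(j,i)$. In a *random* layout all values are independent and uniform. A layout is *$s$-expanding* if every set $S$ with $|S|\le2s$ meets at least $\frac{31}{32}w|S|$ buckets. Put $C_0=2^{14}$.

An *estimate* is a set $\hat K\subseteq N$. Its *error* is the size of $D=K\triangle\hat K$. Suppose that for each bucket $B$ we have a reported bit, intended to equal $|B\cap K|\bmod2$. The bucket *complains* if this bit differs from $|B\cap\hat K|\bmod 2$. A *voting step* simultaneously flips the membership in $\hat K$ of every element for which more than half of its buckets complain. We use the following observation.

> $(*)$ If $x\in B$, the bit of $B$ is correct, and $B$ avoids $D\setminus\{x\}$, then $B$ complains exactly when $x\in D$.

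Estimates are used only by the decoder. All queries are fixed in advance.

**Main technical tools.** The first lemma is standard. We include a proof to fix the parameters.

**Lemma 1.** Let $1\le s\le2n$ be an integer.

(i) If $q\ge C_0s$ and $w\ge256\big(1+\frac{\log(2n/s)}{\log(q/(2s))}\big)$, a random layout is $s$-expanding with probability at least $1-n^{-2}$.

(ii) In an $s$-expanding layout with at most $ws/8$ wrong bits, a voting step turns error at most $s$ into error at most $\lfloor s/2\rfloor$.

*Proof.* (i) Fix a nonempty set of size $\sigma\le2s$ and reveal its $w\sigma$ values one at a time. Each falls in an already occupied bucket with probability at most $\sigma/q\le2^{-13}$. By Fact 1, the set violates expansion with probability at most
$$(32e\sigma/q)^{w\sigma/32}\le(\sigma/q)^{w\sigma/64}.$$
With $y=\log(2s/\sigma)\ge0$ we have
$$\frac{\log(en/\sigma)}{\log(q/\sigma)}\le\frac{\log(2n/s)+y}{\log(q/(2s))+y}\le\frac w{256}.$$
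So this probability is at most $(\sigma/(en))^{4\sigma}$. The union bound gives $\sum_{\sigma=1}^n(\sigma/(en))^{3\sigma}\le n^{-2}$.

(ii) Suppose that a set $W$ of $\lfloor s/2\rfloor+1$ elements is misclassified after the step. Let $S=D\cup W$, so that $|S|\le2s$, and consider the incidences $(x,B)$ with $x\in S\cap B$.

By expansion, at most $2\cdot w|S|/32\le ws/8$ incidences involve a bucket with two or more elements of $S$. The other incidences involve distinct buckets, so at most $ws/8$ of them have a wrong bit. By $(*)$, each $x\in W$ has at least $w/2$ incidences of these two kinds. Hence $w|W|/2\le ws/4$, a contradiction. ∎

**Lemma 2.** For every integer $1\le s\le k$, there are $O(s\log(2n/s))$ parity queries whose answers turn any estimate with error at most $s$ into one with error less than $8d$.

*Proof.* Put $s_i=\lfloor s/2^i\rfloor$. For each $i\ge0$ with $s_i\ge8d$, query all buckets of an $s_i$-expanding layout of width $C_0s_i$ and depth $w_i=O(\log(2n/s_i))$.

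The buckets of one map are disjoint, so fewer than $d$ of them are jammed. Thus at most $w_id\le w_is_i/8$ bits of layout $i$ are wrong, and Lemma 1(ii) applies to the layouts in turn. The number of queries is
$$O\Big(\sum_{i\ge0}s2^{-i}\big(\log(2n/s)+i+1\big)\Big)=O(s\log(2n/s)).\qquad∎$$

**Lemma 3.** Any estimate with error less than $8d$ can be corrected to $K$ using a fixed sequence of parity queries of any one of the following lengths:

(a) $O(d^2(\log n/\log2d)^2)$;

(b) $O_\varepsilon(n/\alpha)$, provided $k\le n^{1-\varepsilon}$;

(c) $O(d^2\log n)$.

Moreover, $T_{\rm full}=O(d^2\log n)$.

*Proof.* For (a) and (c), we query the buckets of a layout in which any two elements share at most $w/(20d)$ buckets.

*Correctness.* Fix $x\in N$. By double counting, at most $\frac k\alpha\cdot\frac w{20d}=\frac w{20}$ buckets of $x$ contain $\alpha$ or more elements of $K\setminus\{x\}$. These include all jammed buckets of $x$. At most $8w/20$ buckets of $x$ meet $D\setminus\{x\}$. Hence $(*)$ applies to more than half of the buckets of $x$, and one voting step returns $K$.

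Similarly, any $x\in K_1\triangle K_2$ lies in a bucket that is jammed for neither set. So these queries are also a solution for $\mathsf{Full}$.

*The layout for (a).* We use the construction of [8]. Let $m=\lceil\log n/\log2d\rceil$, and let $q$ be a power of two in $[20dm,40dm)$. Since $q^m\ge n$, we can assign to the elements distinct polynomials of degree less than $m$ over $\mathbb F_q$. The $w=q$ maps evaluate these polynomials at the points of $\mathbb F_q$. Two elements share fewer than $m\le w/(20d)$ buckets, and there are $q^2=O(d^2m^2)$ buckets.

*The layout for (c).* Take a random layout with $q=\lceil120d\rceil$ and $w=\lceil80d\log n\rceil$. By Fact 1, a given pair shares at least $w/(20d)$ buckets with probability at most $(20ed/q)^{w/(20d)}\le n^{-4}$. Take a union bound over pairs.

*Part (b).* Let $s=\min\{\lfloor8d\rfloor,n\}$ and $q=\lceil8C_0n/\alpha\rceil$. Then $q\ge C_0s$ and $q/(2s)\ge n^\varepsilon$. Lemma 1(i) gives an $s$-expanding layout of width $q$ and depth $O(1/\varepsilon)$.

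Split each bucket into as few queries of size at most $\alpha$ as possible. This takes at most $q+n/\alpha$ queries per map. None can be jammed, so adding their answers gives all bucket parities correctly. The layout is also $s'$-expanding for every $s'\le s$, so $O(\log n)$ voting steps reduce the error to zero. ∎

For $\beta=1$, Theorem 1 now follows. Start from $\hat K=\emptyset$, apply Lemma 2 with $s=k$, and then apply Lemma 3.

### 4.2 General feedback

To use more output bits, we apply a random function to the whole intersection. The same function answers every query, so we must ensure that many queries present it with different inputs.

**Lemma 4.** For an integer $b\ge1$, put
$$p=\frac1{128d},\qquad t=\Big\lceil\frac{24\log2n}p+\frac{12kL}b\Big\rceil,\qquad a=\Big\lceil\frac2p\ln(4et)\Big\rceil.$$
There are an $(\alpha,b)$-feedback $g$ and $t$ queries that distinguish all pairs with $|K_1\triangle K_2|\ge2a$.

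*Proof.* Put each element into each of $Q_1,\dots,Q_t$ independently with probability $p$.

*Few queries are jammed.* Fix a pair $(K_1,K_2)$. By Fact 1, a query contains at least $\alpha$ elements of $K_1\cup K_2$ with probability at most $(e/64)^\alpha$. The probability that at least $t/4$ queries do so is at most
$$\big(4e(e/64)^\alpha\big)^{t/4}\le2^{-\alpha t/4}\le2^{-6kL}.$$
By Fact 2, with probability at least $1-n^{-2}$ this happens for no pair.

*Few intersections repeat.* Fix a set $A$ of size $a$. Call $Q_i$ *stale for $A$* if $Q_i\cap A$ is empty or equals $Q_j\cap A$ for some $j<i$. Any given subset of $A$ equals $Q_i\cap A$ with probability at most $(1-p)^a$. So, conditioned on the earlier queries, $Q_i$ is stale with probability at most $te^{-pa}$. At least $t/4$ queries are stale with probability at most
$$(4et\,e^{-pa})^{t/4}\le e^{-pat/8}\le n^{-3a}.$$
With probability at least $1-n^{-2}$ this happens for no $A$. Fix queries with both properties.

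*Choosing the feedback.* Choose all values of $g$ independently and uniformly from $\{0,1\}^b$. Let $|K_1\triangle K_2|\ge2a$. By symmetry we may take $A\subseteq K_1\setminus K_2$ with $|A|=a$. At least $t/2$ queries are jammed for neither set and are not stale for $A$.

For these queries the sets $Q_i\cap K_1$ are pairwise different. They all meet $A$, so they also differ from every subset of $K_2$. Condition on the values of $g$ on subsets of $K_2$. The probability that none of these queries distinguishes the pair is then at most $2^{-bt/2}\le2^{-6kL}$. Fact 2 and a union bound complete the proof. ∎

The next lemma is the coding idea of [1, 9], applied to an optimal sequence for $\mathsf{Full}$.

**Lemma 5.** For every integer $s\ge1$, there are a feedback with at most $s\log n+2$ bits and $T_{\rm full}$ queries that distinguish all pairs with $1\le|K_1\triangle K_2|\le s$.

*Proof.* Choose random vectors $c(x)$ over $\mathbb F_2$ of length $\lceil s\log n\rceil+1$. There are at most $n^s$ nonempty sets of size at most $s$, so for some choice none of them has sum zero. Use the feedback $\sum_{x\in X}c(x)$ and an optimal sequence for $\mathsf{Full}$. By Proposition 1, some query $Q$ is jammed for neither set and meets $K_1\triangle K_2$. Its two answers differ by $\sum_{x\in Q\cap(K_1\triangle K_2)}c(x)\ne0$. ∎

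*Proof of Theorem 1.* Let $\beta\ge2$. The feedback consists of the parity bit and the function $g$ from Lemma 4 with $b=\lfloor\beta/2\rfloor$. At least $\beta/2-1$ bits remain free. We have $t=O(d\log n+kL/\beta)$ and $a=O(d\log t)$.

As its first estimate, the decoder takes the lexicographically first set of size at most $k$ that could have produced the answers to the queries of Lemma 4. Its error is less than $2a$. If $2a>k$, the decoder takes the empty set instead. Lemma 2 with $s=\min\{2a,k\}$ then costs $O(d\log n\log t)$ queries. Since
$$\log t\le\log(d\log n)+\frac t{d\log n},$$
we obtain an estimate with error less than $8d$ from
$$O(t+R)=O(kL/\beta+R)\ \text{ queries},\qquad\text{where } R=d\log n\cdot\log(d\log n).\tag{1}$$
Append the appropriate sequence from Lemma 3. It remains to bound $R$.

(a) We have $\log(d\log n)\log^2(2d)=O(d\log n)$, so $R=O(d^2(\log n/\log2d)^2)$.

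(b) We have $R=O(d\log^2n)=O_\varepsilon(dn^\varepsilon)$, and $dn^\varepsilon\le n/\alpha$.

(c) Put $\ell=\log\log n$. Then $R\le(2d^2+\ell^2)\log n$, which proves the bound with the additional term. That term is absorbed unless
$$d<\ell\quad\text{and}\quad kL/\beta<\ell^2\log n.$$
Suppose that both inequalities hold and that $k\ge\log^2n$. Then $t=O(\ell^2\log n)$ and $a=O(\ell^2)$. Considering $k\le\sqrt n$ and $k>\sqrt n$ separately gives $kL=\Omega(\log^3n)$, so $\beta=\Omega(\log^2n/\ell^2)$.

For large $n$, the free bits therefore hold the feedback of Lemma 5 with $s=2a$. Lemmas 4 and 5 together distinguish all pairs. Hence $T\le t+T_{\rm full}=O(d^2\log n+kL/\beta)$, by Lemma 3. ∎

### 4.3 Reduction to full feedback

We need a cheaper way to handle differences of intermediate size.

**Lemma 6.** For $s\ge1$, there are $O(d\log n+d^2L/s)$ parity queries that distinguish all pairs with $s\le|K_1\triangle K_2|\le16d$.

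*Proof.* Let $p=1/(32d)$. Take $m=\lceil48(\ln n)/p+24dL/(sp)\rceil$ queries, each containing each element independently with probability $p$.

Fix $D$ of size $\sigma\in[s,16d]$. A query meets $D$ in exactly one element with probability at least $\sigma p/2$. By the Chernoff bound, fewer than $m\sigma p/4$ queries do so with probability at most $e^{-m\sigma p/16}\le n^{-3\sigma}$. The sum over all $D$ is at most $2n^{-2}$.

Now fix a pair with symmetric difference $D$. Condition on the intersections of the queries with $D$, and suppose that at least $msp/4$ of them are singletons. Each corresponding query distinguishes the pair unless it contains at least $\alpha$ elements of $K_1\cap K_2$. These events are independent, and each has probability at most $(edp)^\alpha\le2^{-\alpha}$. All of them occur with probability at most $2^{-\alpha msp/4}\le2^{-6kL}$.

By Fact 2, the total failure probability is at most $3n^{-2}<1$. ∎

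*Proof of Theorem 3.* The lower bound follows from $T\ge T_{\rm full}$ and Theorem 2.

Put $G=d^2\log n/\log2d$. Theorem 2 gives $T_{\rm full}=\Omega_\varepsilon(\min\{n/\alpha,G\})$. If $n/\alpha\le G$, Theorem 1(b) finishes the proof. Otherwise it suffices to show $T=O(T_{\rm full}+G+kL/\beta)$.

Use the feedback consisting of parity and $g$, and the notation $t,a,R,\ell$, from the proof of Theorem 1. Note that $t=O(G+kL/\beta)$. The free bits hold the feedback of Lemma 5 with $s=\lfloor(\log n)/4\rfloor$.

If $d\le\ell^2$ and $t\le\log^2n$, then $a=O(\ell^3)$, so $2a\le s$ for large $n$. Lemmas 4 and 5 give $T\le t+T_{\rm full}$.

In the other cases $R=O(G+t)$. Indeed, if $d>\ell^2$, then $R\le d\log n\,(\log d+\sqrt d)=O(G)$. If $d\le\ell^2$ and $t>\log^2n$, then $R=O(\ell^3\log n)=O(t)$.

By (1), $O(G+t)$ queries now give an estimate with error less than $8d$. The estimate depends only on the feedback vector, so two sets that can produce the same vector differ in fewer than $16d$ elements. Lemmas 5 and 6 distinguish all such pairs with $T_{\rm full}+O(d\log n+d^2)=T_{\rm full}+O(G)$ further queries. ∎

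### 4.4 Randomized construction with efficient decoding

We replace Lemma 4 by a feedback that reports the parities of many small buckets at once. The obstacle is that the feedback sees only $X=Q\cap K$, so it does not know which query was asked or which buckets to report. We let it infer the query from $X$.

This inference can fail for every query, since $K$ may lie inside one fixed query. We therefore divide the queries into a constant number of classes and make a separate inference in each class.

**Lemma 7.** Let $h=d+k/\beta\ge n^\varepsilon$, with $n$ large in terms of $\varepsilon$. One can sample a feedback with at most $\beta-1$ bits and $O_\varepsilon(h\log n)$ queries such that, with probability $1-O(n^{-2}\log n)$, the answers yield an estimate of every $K$ with error at most $\min\{k,O_\varepsilon(h)\}$. Sampling, evaluating the feedback and computing the estimate take polynomial time.

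*Proof.* *Parameters.* Put
$$\delta=\frac1{32C_0},\qquad\mu=\lceil6/\varepsilon\rceil,\qquad M=4\mu/\delta^2.$$
Let $q$ and $k'$ be the least powers of two with $q\ge4C_0Mh$ and $k'\ge k$, and put $u=4q/\delta$. If $k'<16u$, the empty set is a suitable estimate. Assume therefore that $k'\ge16u$. Let $w$ be the least multiple of $M$ with $w\ge12\log(2n)/\delta$.

*Queries.* For $j\le w$ and $x\in N$, choose independent uniform strings $\pi_j(x)$ of $\log(C_0k')$ bits. For each power of two $v\le C_0k'$, their first $\log v$ bits define a random layout $\Lambda_v$ of width $v$.

The queries are the $wq$ buckets of $\Lambda_q$. Each is a union of $b=C_0k'/q$ buckets of the finest layout. Divide the $w$ maps, and with them the queries, into $M$ classes of equal size.

*Feedback.* The output on $X$ has one block of $b$ bits for each class $c$. If exactly one query of class $c$ contains $X$, block $c$ lists the parities of $X$ in the $b$ finest buckets of that query. Otherwise the block is zero. Since $1\le Mb\le k/(2h)\le\beta/2$, this uses at most $\beta-1$ bits.

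*Properties of the random choice.* With probability $1-O(n^{-2}\log n)$, the following three properties hold.

**(P1)** For each power of two $s\le k'$, the layout $\Lambda_{C_0s}$ is $s$-expanding.

This follows from Lemma 1(i) and a union bound over $s$.

**(P2)** Every set of $u/2$ elements meets all but at most $\delta wq$ queries.

A fixed set of this size avoids a fixed collection of more than $\delta wq$ queries with probability at most $e^{-\delta wu/2}=e^{-2wq}$. There are at most $n^{u/2}2^{wq}$ choices, and $wq\ge3u\log2n$. So the failure probability is at most $n^{-2u}$.

**(P3)** For a set $A$ of $u$ elements, call $(x,c)$ *bad* if $x\in A$ shares two queries of class $c$ with some $y\in A$, $y<x$. Every such $A$ has at most $\mu u$ bad pairs.

Fix $A$ and reveal the strings of its elements in increasing order, class by class. Each pair $(x,c)$ is bad with conditional probability at most $uw^2/q^2=4w^2/(\delta q)$. Since $q\ge n^\varepsilon$, Fact 1 bounds the failure probability for $A$ by
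$$\Big(\frac{4eMw^2}{\delta q\mu}\Big)^{\mu u}\le n^{-\varepsilon\mu u/2}\le n^{-3u}.$$
There are at most $n^u$ sets $A$.

*Decoding.* From the answer to each query of class $c$, read block $c$. Adding the appropriate bits gives reported bits for each layout $\Lambda_{C_0s}$ with $s=k',k'/2,\dots,16u$. Each query accounts for $C_0s/q$ bits of this layout. We claim that at most $ws/8$ of its bits are wrong.

At most $dw\le\delta qw$ queries are jammed. They account for at most $\delta C_0sw=ws/32$ bits.

Call $Q$ *ambiguous* if another query of its class contains $Q\cap K$. An unjammed query reports correct bits if it is not ambiguous, and zeros if it is. There are two cases.

- If $|K|<u$, a reported zero can be wrong only in a bucket meeting $K$. There are at most $uw\le ws/16$ such buckets.
- If $|K|\ge u$, fix $A\subseteq K$ of size $u$. By (P2), applied to two halves of $A$, all but $2\delta wq$ queries contain two elements $y<x$ of $A$. If such a query is ambiguous and has class $c$, then $(x,c)$ is bad. Each bad pair accounts for at most $w/M$ queries. By (P3), at most $2\delta wq+\mu uw/M=3\delta wq$ queries are ambiguous. They account for at most $3ws/32$ bits.

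This proves the claim. Starting from the empty set, perform voting steps for $s=k',k'/2,\dots,16u$. By (P1) and Lemma 1(ii), the final error is at most $8u$. This is $O_\varepsilon(h)$ and at most $k$. ∎

*Proof of Theorem 4.* The hypothesis gives $h\ge n^\varepsilon$. Add a parity bit to the feedback of Lemma 7. Lemma 2 brings the error below $8d$ with $O_\varepsilon(h\log n)$ further queries. Finish with the shortest sequence of Lemma 3. The term $d\log n$ is $O_\varepsilon$ of each of the three bounds in that lemma, so the length is as stated.

All layouts are sampled uniformly or given by polynomial evaluation. The total failure probability is $O(n^{-2}\log n)$, which is at most $1/n$ for large $n$. Decoding consists of $O(\log n)$ voting steps. ∎

## 5 Lower bound

*Proof of Theorem 2.* It suffices to consider the Honest Adversary. Let $Q_1,\dots,Q_t$ be a solution. Counting feedback vectors gives $2^{\beta t}\ge\binom nk\ge(n/k)^k$, which is the first bound.

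Now let $\alpha<k$. If $d\ge2$, put $r=\lfloor d/2\rfloor$ and $m=r\alpha$. Otherwise put $r=m=1$. In both cases $d/4\le r\le d$ and $m+r\alpha\le k$. Let $\tau=\lceil t/r^2\rceil$.

Call an element *exposed* if it lies in a set $\bigcap_{i\in I}Q_i$ of size at most $\alpha$, for some $I$ with $1\le|I|\le\tau$.

**Claim.** Fewer than $m$ elements are not exposed.

*Proof of the Claim.* Suppose that $A$ consists of $m$ elements that are not exposed. For $x\in A$, let
$$P_x=\{i:\ x\in Q_i,\ |Q_i\cap A|\le\alpha\}.$$
Some $x\in A$ has $|P_x|\le r\tau$. For $d\ge2$ this follows from $\sum_x|P_x|\le\alpha t$, and for $d<2$ it follows from $\tau=t$.

Split $P_x$ into at most $r$ nonempty groups of size at most $\tau$. Since $x$ is not exposed, the queries of each group have at least $\alpha$ common elements other than $x$. Add $\alpha$ such elements for each group to $A\setminus\{x\}$, and call the result $Y$.

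Then $x\notin Y$, $|Y|\le k-1$, and every query containing $x$ contains at least $\alpha$ elements of $Y$. On each such query, the same $\alpha$ elements of $Y$ can be passed to the feedback for both $Y$ and $Y\cup\{x\}$. On the other queries the two intersections are equal. So the two sets can produce the same feedback vector, a contradiction. ∎

Since $m\le k\le n/2$, at least $n/2$ elements are exposed. Hence
$$\frac n2\le\alpha\sum_{i=1}^{\tau}\binom ti.$$
If $\tau=1$, this gives $t\ge n/(2\alpha)$. Otherwise $\tau\le2t/r^2$ and $n/\alpha\le2(et/\tau)^\tau\le(2er^2)^\tau$. Therefore
$$t\ge\frac{r^2}2\cdot\frac{\log(n/\alpha)}{\log(2er^2)}=\Omega\Big(d^2\,\frac{\log(n/\alpha)}{\log2d}\Big).\qquad∎$$

## 6 Very large domains limit the value of expressiveness

Theorem 1(c) has an additional term when $k<\log^2n$. Some such qualification is necessary.

**Proposition 2.** Fix $k$ and $\beta$, and let $\alpha=k$. As $n\to\infty$,
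$$T\ge(1-o(1))\frac{k\log n}{\log(k+1)}.$$

*Proof.* Fix a feedback. Call a $k$-set *homogeneous* if the feedback on its subsets depends only on their sizes. Apply Ramsey's theorem [12] once for each size. It gives $\rho=\rho(k,\beta)$ such that every $\rho$-set contains a homogeneous $k$-set. By double counting, at least $\binom nk/\binom\rho k$ sets are homogeneous.

The feedback vector of a homogeneous set is determined by its $k+1$ feedback values and the sizes of its intersections with the $t$ queries. Hence
$$\binom nk\Big/\binom\rho k\le2^{\beta(k+1)}(k+1)^t.$$
Taking logarithms proves the claim. ∎

For $\alpha=\beta=k$, the expression $d^2\log n+kL/\beta$ is $O(\log n)$ with an absolute constant. Proposition 2, with $k$ large, shows that it cannot bound $T$ for all parameters.

## 7 Discussion of results and open directions

**The remaining gap.** Let $\log^2n\le k\le n^{1-\varepsilon}$ and $\alpha<k$. Theorems 1 and 2 differ by a factor of at most
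$$O_\varepsilon\Big(\min\Big\{\log2d,\ \frac{\log n}{\log2d}\Big\}\Big)=O_\varepsilon\big(\sqrt{\log n}\big).$$
We do not close this gap in general. For $\alpha=1$ it is the classical gap for cover-free families. By Theorem 3, for $\beta\ge\log^2n$ it concerns $T_{\rm full}$ alone.

**Extreme densities.** We have not determined $T$ up to constants for all $k=n^{1-o(1)}$. For $k<\log^2n$, the correct additional term in Theorem 1(c) is also open.

**Randomness.** Theorem 4 uses random bits only to choose the layouts, and a successful choice works for all hidden sets. It remains open whether the same length can be reached by a deterministic polynomial-time construction.

## A Auxiliary tools

**Proof of Proposition 1.** A distinguishing query forces different answers whatever the adversary does, as noted in [9]. Conversely, suppose that no query distinguishes $K_1$ and $K_2$. A query jammed for neither set already has equal answers. If it is jammed for exactly one set, the adversary passes the intersection with the other set. If it is jammed for both, the adversary passes the empty set in both cases. The two feedback vectors then coincide. ∎

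**Proof of Fact 1.** We may assume $emp<r$. Put $j=\lceil r\rceil$. Any $j$ specified events all occur with probability at most $p^j$. The union bound gives $\binom mjp^j\le(emp/j)^j\le(emp/r)^r$. ∎

**Proof of Fact 2.** The number of sets of size at most $k$ is at most $(en/k)^k\le(2n/k)^{2k}=2^{2kL}$. The function $x\log(2n/x)$ is concave and is at least $\log n$ at both $x=1$ and $x=n$. ∎
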